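\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\kl}{\mathrm{kl}}

\title{Sealed Audits: Definitions, Optimality Results, and\\
Finite Public Databases for Infinitely Many Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quality preserving database (QPD) promises each user a test of given power,
controls false discovery across all users, and buys new samples when it must.
Aharoni and Rosset (2014) found in simulations that alpha investing makes this
almost free. Their guarantee, however, needs an independence assumption that
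tests on shared data generally violate. We construct a QPD that, with high
probability, keeps the false discovery proportion below $\alpha$ at all times.
This holds under arbitrary dependence, even if users choose their hypotheses
after inspecting the public data. Yet the database buys only finitely many
samples in its infinite lifetime, whenever the requests form a stationary ergodic
stream with a positive rate of real effects. On independent streams its cost is
optimal, including the leading constant. On arbitrary fixed streams of $m$
requests, an extra term of order $\log\log m$ is sufficient and in general
necessary.

Our tool is the sealed audit, a hidden sample used only to raise an alarm. We
determine how small it can be. If a fixed number of additional false discoveries
is tolerated, then $\Theta(1/\delta)$ sealed samples are necessary and sufficient
to certify an infinite list of discoveries of effect size $\delta$, although
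confirming just one of them takes $\Theta(1/\delta^2)$. Thus a procedure that
works with $n$ samples under independence can be protected against all dependence
and selection by $O(\sqrt n)$ more.
\end{abstract}

\section{Introduction}

A large scientific dataset is collected once and then analyzed for decades. The
tests performed on it share the same individuals, and the hypotheses are
suggested by earlier findings or by the data themselves. A method for controlling
false discovery in such a database must therefore cope with an unbounded number
of tests, unknown dependence, and selection.

Write $R(m)$ for the number of discoveries among the first $m$ tests, and $V(m)$
for the number of false ones. The false discovery proportion is
$V(m)/\max(R(m),1)$, and its expectation is the false discovery rate
(FDR)~\cite{bh}. Alpha Investing~\cite{fs} controls a related quantity,
$mFDR_\eta$, over an infinite stream. It keeps an account that pays for tests and
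is rewarded for discoveries.

The Quality Preserving Database (QPD) of~\cite{anr} adds a promise of power. When
the available level is too low to deliver that power, the database buys samples
and bills its users. Aharoni and Rosset~\cite{ar} combined the QPD with their
Generalized Alpha Investing, and in their simulations the bills dropped to zero.
This suggests that a public database could be both reliable and essentially free.
The main drawback they identify is an assumption: each test must keep its level
conditionally on the earlier decisions. A database manager cannot enforce this.

Two lines of work dispense with the assumption, each at a price. The first
controls the online FDR under arbitrary dependence~\cite{jm,zrj,xr}. Its standard
procedures use levels of at most $\alpha w_j(R(j-1)+1)$, with summable weights
$w_j$. These levels come arbitrarily close to zero even if every hypothesis is
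rejected. The procedures were recently improved in~\cite{xfr}, but all versions
need each p-value or e-value to be valid on its own. That fails when hypotheses
are chosen from the same data. The second line is adaptive data
analysis~\cite{dwork,bns,su}. Its closest result is the Everlasting Database of
Woodworth, Feldman, Rosset and Srebro~\cite{wfrs}, which hides its working data
and is valid for arbitrary users. It charges $O(\log m)$ for $m$ non-adaptive
queries, which is optimal if every answer must be correct.

In this paper we show that assumption-free control of the false discovery
proportion can be had for a finite total price. Assumptions on the stream appear
only in our bounds on cost, never in our guarantees of validity. There are two
main results.

The first is a QPD, almost all of whose data are public, that bounds the false
discovery proportion at all times for every population and all users
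(Theorem~\ref{thm_quality}). Its total cost is finite on every stationary ergodic
stream with a positive rate of real effects, however strongly the tests are
correlated (Theorem~\ref{thm_cost}). If one request in $K$ has a real effect and
the tests are independent, it needs about $(\log K)/I$ samples, where $I$ is a
Kullback--Leibler divergence. A manager who is allowed to assume independence
needs as many (Theorem~\ref{thm_lower}).

The second determines how much data must be hidden in order to protect a given
procedure. One would expect to need at least enough to replicate one finding,
which is of order $1/\delta^2$ for effect size $\delta$. With a fixed allowance
of false discoveries, the correct order is $1/\delta$
(Theorems~\ref{thm_sqrt} and~\ref{thm_sqrt_opt}). The proof rests on a
decorrelation inequality for product samples, Lemma~\ref{lem_key}.

Several ingredients come from earlier work. A hidden sample that only decides
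when to halt is used in~\cite{wfrs}, and related arguments appear
in~\cite{dwork,nb,nk}. Unbiased polynomial estimators of non-smooth functionals
are standard~\cite{cl}. They recover a distribution of effects from few
observations per effect when the coordinates are independent~\cite{tkv}. Asking
for soundness always, and for success under a nominal model, is the viewpoint of
testable learning~\cite{rv}.

Section~\ref{sec_setup} sets out the model and the error measure.
Section~\ref{sec_audit} defines sealed audits and finds their optimal size.
Section~\ref{sec_qpd} constructs the QPD and bounds its cost from above and
below. Technical results are collected in the appendix.

\section{Alpha Investing and Measures of False Discovery}
\label{sec_setup}

\subsection{Notation and Assumptions}

The database holds \emph{records}, drawn independently from an unknown population
$P$ on a space $\XX$. The $j$'th \emph{request} is a measurable function
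$f_j:\XX\to[-1,1]$, with effect $\theta_j=\int f_j\,dP$ and null hypothesis
$\theta_j\le0$. An effect size $\delta\in(0,1)$ is fixed, and a request is
\emph{substantial} if $\theta_j\ge\delta$. General tests fit this form. If a test
on $b$ individuals has level $a$ and power $a+\delta$, treat $b$ individuals as
one record and let $f$ be the rejection indicator minus $a$.

The manager rejects or accepts each hypothesis before the next arrives. Let
$S(m)$ count the substantial requests among the first $m$. Let $N(m)$ count all
records acquired by the time of the $m$'th decision, including the initial ones.

A record is either \emph{public} or \emph{sealed}. Users may know $P$, and they
see all public records, decisions and prices. They may choose requests by any
randomized rule based on this information. Only the manager sees sealed records.

The following classes of streams are used in statements about cost and false
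alarms.

\begin{definition}
A stream is \emph{fixed} if the $f_j$ are deterministic. It is
\emph{independent} if it is fixed and $f_1(X),f_2(X),\ldots$ are independent for
$X\sim P$. It is \emph{stationary} if $f_j=F(\xi_j,\cdot)$, where $F$ is
measurable and $(\xi_j)$ is a stationary sequence independent of the records.
\end{definition}

Stationarity does not limit the correlation between tests. For example, a
stationary stream may return to the same few statistics forever.

A \emph{sign} is a $\{-1,1\}$-valued random variable. We write $\kl(a,b)$ for the
Kullback--Leibler divergence between signs with means $a$ and $b$, and put
$I=\kl(\delta,0)$. We use Hoeffding's inequalities~\cite{hoeffding} throughout.
If $\bar f$ is the mean of a request with effect $\theta$ over $n$ records and
$t>0$, then
\begin{equation}
\Pr(\bar f\ge\theta+t)\le e^{-n\,\kl(\theta+t,\theta)}\le e^{-nt^2/2},
\label{eq_hoeffding}
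\end{equation}
and likewise for the lower tail.

\subsection{Alpha Investing and mFDR}

Generalized Alpha Investing~\cite{ar} starts with wealth $W(0)=\alpha\eta$. It
subtracts a cost for each test, adds a reward for each rejection, and keeps the
wealth nonnegative. Under its conditional assumption it guarantees
\begin{equation}
E\,V(m)\le\alpha\,(E\,R(m)+\eta),
\label{eq_mfdr}
\end{equation}
that is, $mFDR_\eta\le\alpha$. Without the assumption, this measure is
incompatible with a finite database, even on the most favorable stream.

Let $P_\delta$ be the law of an infinite sequence of independent signs with mean
$\delta$. Let $P_-$ be the point mass at $(-1,-1,\ldots)$, and put
\begin{equation}
P_*=\frac{P_\delta+\delta P_-}{1+\delta}.
\label{eq_star}
\end{equation}
Under $P_*$ every coordinate has mean zero.

\begin{proposition}
Let $f_j$ be the $j$'th coordinate. Suppose that for every $P$ a manager
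satisfies~\eqref{eq_mfdr} for all $m$, and rejects each substantial request with
probability at least $1-\beta$. Then under $P_\delta$ we have $N(m)\to\infty$
with probability at least $1-\beta$.
\end{proposition}
\begin{proof}
Under $P_*$ we have $V=R$, so $E_*R(m)\le\alpha\eta/(1-\alpha)$. The variable
$R(m)1\{N(m)\le n\}$ depends on only the first $n$ records, and
$P_*\ge P_\delta/(1+\delta)$. Hence
$E_*R(m)\ge(1+\delta)^{-n}m\,(\Pr_\delta(N(m)\le n)-\beta)$.
Let $m\to\infty$, and then $n\to\infty$.
\end{proof}

\subsection{Uniform Control}

We therefore require inequality~\eqref{eq_mfdr} of the realized counts.

\begin{definition}
A procedure has \emph{$(\alpha,\eta,\gamma)$-control} if
\[
\Pr\big(V(m)\le\alpha(R(m)+\eta)\ \text{for all } m\big)\ge1-\gamma .
\]
\end{definition}

Throughout, $\alpha,\beta,\gamma\in(0,1)$ and $\eta\ge0$. With $\eta=0$, such
control bounds the FDR by $\alpha+\gamma$ at every fixed or random time.

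\section{Sealed Audits}
\label{sec_audit}

\subsection{Definition}

A \emph{claim} is a request whose null hypothesis someone proposes to reject. For
claims $g_1,g_2,\ldots$, let $v(i)$ be the number of true nulls among the first
$i$.

\begin{definition}
An \emph{audit} is a rule that observes a sealed sample and a sequence of claims.
After each claim it either passes the claim, or raises an alarm and stops. It is
\emph{$(\alpha,\eta,\gamma)$-sound} if, for every $P$ and every deterministic
sequence of claims, the probability that it passes the first $i$ claims for some
$i$ with $v(i)>\alpha(i+\eta)$ is at most $\gamma$.
\end{definition}

To check soundness it is enough to consider the first index with
$v(i)>\alpha(i+\eta)$, which we call the \emph{first violation}. This is why an
infinite stream needs no union bound. Deterministic claims are also enough, by
the halting argument of~\cite{wfrs}.

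\begin{proposition}
Suppose the claims come from any process that learns about the sealed sample only
through the alarm. Then the claims passed by an $(\alpha,\eta,\gamma)$-sound
audit have $(\alpha,\eta,\gamma)$-control.
\label{prop_adaptive}
\end{proposition}
\begin{proof}
Run the process with the alarm disabled. The resulting claims are independent of
the sealed sample, so we may condition on them and apply soundness. The actual
run agrees with this run until the alarm.
\end{proof}

\subsection{The Counting Audit}

The simplest audit tries to replicate each claim and counts the failures.

\begin{definition}
Fix $\kappa\in(0,1)$. The \emph{counting audit} with parameters $(\alpha,\eta)$
holds $s$ records. It \emph{marks} a claim if the mean of the claim over these
records is below $\kappa\delta$. It raises the alarm at claim $i$ if more than
$\alpha(i+\eta)/2$ of the first $i$ claims are marked.
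\end{definition}

A marked claim is passed like any other while the total is small. The marks are
never disclosed.

\begin{proposition}
The counting audit is $(\alpha,\eta,2e^{-s\kappa^2\delta^2/2})$-sound.
\label{prop_count}
\end{proposition}
\begin{proof}
If the first violation $i$ is passed, then more than $v(i)/2$ of the $v(i)$ true
nulls are unmarked. By~\eqref{eq_hoeffding}, each is unmarked with probability at
most $e^{-s\kappa^2\delta^2/2}$. Apply Markov's inequality.
\end{proof}

\subsection{The Square-Root Audit}

The counting audit needs order $1/\delta^2$ records. We now construct an audit
with order $1/\delta$ records, too few to say anything about an individual claim.

Fix $\eps\in(0,\alpha/3)$ and $M\ge1$. Lemma~\ref{lem_poly} provides a polynomial
$p$ of even degree $k$ with
\begin{equation}
p\ge0\text{ on }\mathbb R,\qquad p\ge1\text{ on }(-\infty,0],\qquad
p\le1+\eps\text{ on }[-M,M],\qquad p\le\eps\text{ on }[1,M].
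\label{eq_poly}
\end{equation}
Let $\tilde p(u_1,\ldots,u_k)$ be the unique symmetric polynomial that is affine
in each variable and satisfies $\tilde p(u,\ldots,u)=p(u)$.

\begin{definition}
The \emph{square-root audit} holds $k$ groups of $s$ records. A
\emph{transversal} $x=(x_1,\ldots,x_k)$ consists of one record from each group.
Every transversal keeps an account
\begin{equation}
\begin{array}{rcl}
W_x(0)&=&(\alpha-\eps)\eta,\\[2pt]
W_x(i)&=&W_x(i-1)-\varphi_i(x)+(\alpha-\eps),
\end{array}
\qquad
\varphi_i(x)=\tilde p\Big(\frac{g_i(x_1)}{\delta},\ldots,
\frac{g_i(x_k)}{\delta}\Big).
\end{equation}
The alarm is raised as soon as any account is negative.
\end{definition}

Each account resembles an alpha investing account. Writing $u_i=\int g_i\,dP/\delta$,
the expected cost of claim $i$ is $p(u_i)$. This is at least one for a true null,
and close to zero for $u_i\in[1,M]$.

The difficulty is that the costs can be as large as $\delta^{-k}$. Under
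dependence, their expectation might come entirely from rare transversals that the
audit never sees. Lemma~\ref{lem_key} rules this out. It shows that the solvency
of \emph{all} accounts has correlation only $O(s^{-d})$ with a product of centered
functions of records from $d$ different groups. For a general event of the
sample, one can only expect $O(s^{-d/2})$.

\begin{theorem}
There is a constant $C$, depending only on $\eps$ and $M$, with the following
property. For all $\delta\in(0,1)$ and $\gamma\in(0,1/2)$, one can choose $s$ with
$ks\le C\log(1/\gamma)/\delta$ so that:
\begin{enumerate}
\item[(a)] The square-root audit is $(\alpha,\eta,\gamma)$-sound for every
$\eta\ge0$.
\item[(b)] Let $\eta\ge C\delta^{-2k}\log(1/(\gamma\delta))$. Suppose the claims
form an independent stream with effects in $[-M\delta,M\delta]$, and that for
every $i$ at most $(\alpha-3\eps)(i+\eta)$ of the first $i$ claims are not
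substantial. Then with probability at least $1-\gamma$ the alarm is never raised.
\end{enumerate}
\label{thm_sqrt}
\end{theorem}
\begin{proof}
Below, $A_1,A_2\ge1$ depend only on $p$.

(a) Let $i$ be the first violation and put $\Phi=\sum_{l\le i}p(u_l)$.
By~\eqref{eq_poly}, $\Phi\ge v(i)>\alpha(i+\eta)$. Let $\EE$ be the event that
$W_x(i)\ge0$ for every transversal. It suffices to show $\Pr(\EE)\le\gamma$.

Let $X=(X_1,\ldots,X_k)$ consist of the first record of each group. On $\EE$,
\begin{equation}
\sum_{l\le i}\varphi_l(X)\le(\alpha-\eps)(i+\eta)\le(1-\eps/\alpha)\Phi .
\label{eq_upper}
\end{equation}
We also have the expansion
\[
\tilde p(u+y_1,\ldots,u+y_k)=\sum_{D\subseteq\{1,\ldots,k\}}
\frac{(k-|D|)!}{k!}\,p^{(|D|)}(u)\prod_{t\in D}y_t .
\]
Indeed, both sides are symmetric and affine in each $y_t$, and by Taylor's formula
they agree when all the $y_t$ are equal.

Take $u=u_l$ and $y_t=(g_l(X_t)-\delta u_l)/\delta$, multiply by $1_\EE$, and take
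expectations. Lemma~\ref{lem_key} bounds every term with $D\ne\emptyset$, and
Lemma~\ref{lem_poly} bounds the derivatives of $p$. For $s\delta\ge1$ this gives
\[
E[1_\EE\,\varphi_l(X)]
\ \ge\ p(u_l)\Pr(\EE)-\sum_{d=1}^k\frac{|p^{(d)}(u_l)|}{d!}
\Big(\frac{8d^2}{s\delta}\Big)^d
\ \ge\ p(u_l)\Pr(\EE)-\frac{A_1(1+p(u_l))}{s\delta}.
\]
Sum over $l\le i$, and use~\eqref{eq_upper} and $i+\Phi\le2\Phi/\alpha$. We obtain
\[
\frac\eps\alpha\,\Phi\Pr(\EE)\le\frac{2A_1\Phi}{\alpha s\delta},
\qquad\text{so}\qquad \Pr(\EE)\le\frac{2A_1}{\eps s\delta}.
\]
This is at most $1/2$ for groups of size $s_0=\lceil4A_1/(\eps\delta)\rceil$.

Now take $s=s_0\lceil\log_2(1/\gamma)\rceil$. The sample splits into
$\lceil\log_2(1/\gamma)\rceil$ independent systems of $k$ groups of size $s_0$.
The event $\EE$ implies the corresponding event for each system, so
$\Pr(\EE)\le\gamma$.

(b) Fix the positions of a transversal. Its costs $\varphi_l$ are independent and
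bounded in absolute value by $H=A_2\delta^{-k}$. By~\eqref{eq_poly}, the first $i$
costs have total mean at most
$(\alpha-3\eps)(i+\eta)+\eps i\le(\alpha-2\eps)(i+\eta)$. The account can
therefore be negative at time $i$ only if
\[
\Sigma_i:=\sum_{l\le i}(\varphi_l-E\varphi_l)>\eps(i+\eta).
\]
For $\lambda=2\eps/H^2$, Hoeffding's lemma shows that
$\exp(\lambda(\Sigma_i-\eps i))$ is a supermartingale. By Ville's inequality, the
account is ever negative with probability at most $\exp(-2\eps^2\eta/H^2)$. There
are $s^k$ accounts, so $\eta\ge H^2\log(s^k/\gamma)/(2\eps^2)$ suffices.
\end{proof}

If the effects in part (b) are all $0$ or $\delta$, the same proof works with
$p(u)=(1-u)^2$ and two groups. The bound $M\delta$ resembles the ``best power''
bound of~\cite{ar}. Here a wrong value of $M$ can cause an alarm, but cannot
affect soundness.

\begin{corollary}
Let any testing procedure be run on public records, and let its rejections be
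submitted to the square-root audit, with $\eta$ as in Theorem~\ref{thm_sqrt}(b).
The rejections that are passed have $(\alpha,\eta,\gamma)$-control, for every $P$
and all users.

Suppose also that the stream is independent with $|\theta_j|\le M\delta$, and that
with probability at least $1-\gamma'$ the procedure makes at most
$(\alpha-3\eps)(R(m)+\eta)$ non-substantial discoveries by time $m$, for all $m$.
Then with probability at least $1-\gamma-\gamma'$ all its rejections are passed.
\label{cor_wrap}
\end{corollary}
\begin{proof}
The first statement is Proposition~\ref{prop_adaptive}. For the second, condition
on the public records and on any randomization. The claims are then a
deterministic subsequence of an independent stream, and
Theorem~\ref{thm_sqrt}(b) applies.
\end{proof}

A database of $n$ records detects effects of order $\delta=n^{-1/2}$. For such
effects, the protection in Corollary~\ref{cor_wrap} costs $O(\sqrt n)$ records,
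bought once.

\subsection{Optimality of the Square-Root Audit}

The size in Theorem~\ref{thm_sqrt} has the right dependence on both $\delta$ and
$\gamma$. Moreover, any audit of that size needs an allowance $\eta$ that is
polynomially large in $1/\delta$.

\begin{theorem}
Let $\gamma\le1/4$, and consider any $(\alpha,\eta,\gamma)$-sound audit with $n$
sealed records. Suppose that under $P_\delta$, when the claims are the
coordinates, it never raises the alarm with probability at least $1/2$. Then
\[
n\ge\frac{\log(1/(2\gamma))}{\delta}
\qquad\text{and}\qquad
n\Big(1+\frac{\alpha\eta}{1-\alpha}\Big)\ge\frac1{8\delta^2}.
\]
\label{thm_sqrt_opt}
\end{theorem}
\begin{proof}
Let $i=\lfloor\alpha\eta/(1-\alpha)\rfloor+1$, so that $i>\alpha(i+\eta)$. Under
the population $P_*$ of~\eqref{eq_star} all claims are true nulls, and the first
$i$ are passed with probability at least $(1+\delta)^{-n}/2$. This must be at most
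$\gamma$, which gives the first bound.

Next, modify $P_\delta$ by giving the first $i$ signs mean zero. The probability of
passing the first $i$ claims drops by at least $1/4$. The divergence between the
two laws of the sample is $niI\le ni\delta^2$. Pinsker's inequality gives
$ni\delta^2\ge1/8$.
\end{proof}

\section{The Quality Preserving Database with Sealed Audits}
\label{sec_qpd}

An audit only says when to stop. A QPD must also continue after an alarm, keep its
promise of power, and find the right size without knowing how common real effects
are. Its prices must be \emph{stable}, meaning bounded over time, and \emph{fair},
meaning that an easier request never costs more than a harder one~\cite{anr,ar}.
We want control with $\eta=0$, so we use the counting audit.

The database works in epochs. In each epoch, requests are tested free of charge on
the public records. The epoch lasts as long as the audit is silent and the
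discoveries are numerous enough to pay for the tests, in the spirit of Alpha
Spending with Rewards~\cite{ar}. A short opening phase collects the money for the
next epoch.

\subsection{Formal Definition}

Fix $\kappa\in(0,1/4)$ and a large integer $n_0$. Put
$J=\kl((1-\kappa)\delta,2\kappa\delta)$, and for $r\ge1$ let
\[
n_r=\lceil n_0(1+\kappa)^r\rceil,\quad
s_r=\lceil\kappa^2n_r\rceil,\quad
\ell_r=\Big\lfloor\frac{s_r\delta^2}{16}\Big\rfloor,\quad
a_r=\frac{\alpha}{r(r+1)},\quad
T_r=e^{(1-\kappa)Jn_r}.
\]

\begin{definition}
In epoch $r$, the database \emph{QPD-SA} uses the first $n_r$ public records and
two new sealed samples of size $s_r$, the \emph{reserve} and the \emph{audit
sample}. It starts with the records for epoch $1$.

The first $\ell_r$ requests of epoch $r$ form its \emph{opening phase}. Each is
rejected if and only if its mean over the reserve is at least $\delta/2$. All but
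the first share equally the cost of the $n_{r+1}-n_r+2s_{r+1}$ records needed for
the next epoch.

The \emph{free phase} follows, and its requests pay nothing. It runs a counting
audit on the audit sample with parameters $(a_r,\eta_r)$, where $\eta_r$ is the
number of all discoveries made before this phase. Request $j$ is handled as
follows.
\begin{enumerate}
\item If $j>T_r(1+R(j-1))$, the epoch ends.
\item Otherwise, if the public mean of $f_j$ is below $(1-\kappa)\delta$, the
hypothesis is accepted.
\item Otherwise $f_j$ is submitted to the audit as a claim. If it is passed, the
hypothesis is rejected. If the alarm is raised, the epoch ends.
\end{enumerate}
A request that ends an epoch becomes the first request of the next epoch.
\label{def_qpd}
\end{definition}

Thus the alarm is raised at a claim $f_j$ exactly when the number of marks in the
epoch exceeds $a_r(1+R(j-1))/2$. Only a fraction $O(\kappa)$ of the records is
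sealed. In the proofs we regard the samples of all epochs as drawn in advance.

\begin{theorem}
Let $n_0$ be large enough in terms of $\beta,\gamma,\delta,\kappa$. Then for every
$P$ and all users:
\begin{enumerate}
\item[(a)] QPD-SA has $(\alpha,0,\gamma)$-control.
\item[(b)] A substantial request chosen independently of the records is accepted
with probability at most $\beta$, whenever it is submitted and whatever the other
users do.
\item[(c)] Every request is served. Its price is bounded by a constant and is set
before the request is seen, so prices are stable and fair.
\end{enumerate}
\label{thm_quality}
\end{theorem}
\begin{proof}
For opening phases we count transcripts, as in~\cite{dwork}. Condition on all
randomness except the reserve of epoch $r$. Each request of the opening phase is
then determined by the earlier decisions of that phase, so fewer than $2^{\ell_r}$
requests can arise. By~\eqref{eq_hoeffding}, the phase rejects a true null or
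accepts a substantial request with probability at most
$2^{\ell_r}e^{-s_r\delta^2/8}\le e^{-s_r\delta^2/16}$.

(a) The number $\eta_r$ does not depend on the audit sample of epoch $r$, so
Propositions~\ref{prop_adaptive} and~\ref{prop_count} apply. Except with
probability $2e^{-s_r\kappa^2\delta^2/2}$, the free phase of epoch $r$ contributes
at most $a_rR(m)$ to $V(m)$, for every $m$. We have $\sum_ra_r=\alpha$. For large
$n_0$, the exceptional probabilities of all phases sum to at most $\gamma$.

(b) The request can be accepted only if some opening phase errs, or if its mean
over the first $n_r$ public records is below $(1-\kappa)\delta$ for some $r$. This
has probability at most
$\sum_r(e^{-s_r\delta^2/16}+e^{-n_r\kappa^2\delta^2/2})$, which is at most $\beta$
for large $n_0$.

(c) A request that ends an epoch is decided in the next opening phase, and is
free. The nonzero prices are $(n_{r+1}-n_r+2s_{r+1})/(\ell_r-1)$, and both
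numerator and denominator are of order $n_r$.
\end{proof}

\subsection{The Cost of the Database}

The cost is governed by how rare the substantial requests have been. Define
\begin{equation}
K_m=\max_{0\le j\le m}\frac{1+j}{1+S(j)} .
\end{equation}
The manager knows neither $K_m$ nor the class to which the stream belongs.

\begin{theorem}
Given $\eps>0$, let $\kappa$ be small enough, and let $n_0$ be as in
Theorem~\ref{thm_quality}. There is a constant $C$, not depending on $P$, the
stream or $m$, such that the following hold. In each case $Z$ is a random variable
with $\Pr(Z>z)\le Ce^{-z/C}$.
\begin{enumerate}
\item[(a)] On a stationary stream, $N(m)\le C\log K_m+Z$ for all $m$
simultaneously.
\item[(b)] On an independent stream, $N(m)\le(1+\eps)(\log K_m)/I+Z$ for all $m$
simultaneously.
\item[(c)] On any fixed stream and for each $m$,
$N(m)\le(1+\eps)(\log K_m)/I+C\log\log(3m)+Z$.
\end{enumerate}
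\label{thm_cost}
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem_size} and~\ref{lem_stationary} in the
appendix. Parts (b) and (c) follow from Lemmas~\ref{lem_size}
and~\ref{lem_fixed}, once $\kappa$ satisfies
$(1+\kappa)^5/((1-2\kappa)J)\le(1+\eps)/I$. Such a choice exists because $J\to I$
as $\kappa\to0$.
\end{proof}

\begin{corollary}
Suppose the stream is stationary, $(\xi_j)$ is ergodic, and
$\pi=\Pr(\theta_1\ge\delta)>0$. Then QPD-SA almost surely buys finitely many
records, and all requests from some point on are free. If the $\xi_j$ are
independent, then $E\,N(\infty)\le C'(1+\log(1/\pi))$, where $C'$ does not depend
on $P$ or on the stream.
\end{corollary}
\begin{proof}
By the ergodic theorem $S(j)/j\to\pi$, so $K_\infty<\infty$. In the second case
let $\tau_i$ be the index of the $i$'th substantial request, so that
$K_\infty=\sup_i\tau_i/i$. The gaps between the $\tau_i$ are independent geometric
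variables with mean $1/\pi$. Inequality~\eqref{eq_ergodic} gives
$\Pr(K_\infty>t/\pi)\le1/t$, and hence $E\log K_\infty\le1+\log(1/\pi)$.
\end{proof}

Theorem~\ref{thm_quality}(b) promises power only to requests chosen without
looking at the data. A second alarm gives an aggregate promise for all requests.
In step 2 of Definition~\ref{def_qpd}, \emph{flag} a request that is about to be
accepted if its audit mean exceeds $(1-\kappa/3)\delta$. If the number of flags in
the epoch then exceeds $a_rR(j-1)/2$, end the epoch instead of accepting. Let
$U(m)$ count the substantial requests among the first $m$ that were accepted.

\begin{proposition}
With the second alarm and $n_0$ large enough, Theorems~\ref{thm_quality}
and~\ref{thm_cost}(a) remain true. In addition, for every $P$ and all users, with
probability at least $1-\gamma$ we have $\max(U(m),V(m))\le\alpha R(m)$ for all
$m$.
\end{proposition}
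\begin{proof}
The proof of Theorem~\ref{thm_quality} is unchanged if both alarms are disabled in
the argument of Proposition~\ref{prop_adaptive}. In that run, consider the first
$j$ at which the free phase of epoch $r$ has accepted more than $a_rR(j)$
substantial requests. The actual run accepts request $j$ in this phase only if
more than half of them are unflagged. By~\eqref{eq_hoeffding} and Markov's
inequality, this has probability at most $2e^{-s_r\kappa^2\delta^2/18}$. Summing
over $r$ gives the bound on $U$. Lemma~\ref{lem_stationary} covers the cost of both
versions.
\end{proof}

\subsection{Optimality of the Cost}

The leading constant $1/I$ cannot be improved, even by assuming independence. Nor
can the $\log\log m$ term be removed, so some condition on the stream is needed
for a finite cost.

\begin{theorem}
Fix $\eps\in(0,1)$. Consider any manager that, for every $P$ and every fixed
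stream, has $(\alpha,0,\gamma)$-control and rejects each substantial request with
probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] Let the $f_j(X)$ be independent signs, with any pattern of effects
$\theta_j\in\{0,\delta\}$. As $K_m\to\infty$,
\[
\Pr\big(N(m)\le(1-\eps)(\log K_m)/I\big)\le\beta+\gamma+o(1).
\]
This holds even if the guarantees are required only for independent streams.
\item[(b)] There are a population and a fixed stream with $K_\infty<\infty$ for
which, as $m\to\infty$,
\[
\Pr\big(N(m)\le(1-\eps)(\log\log m)/I\big)\le2\beta+\gamma+o(1).
\]
\end{enumerate}
\label{thm_lower}
\end{theorem}
\begin{proof}
(a) Since $N$ is nondecreasing, we may assume that the maximum defining $K=K_m$ is
attained at $j=m$. The number of true nulls is then $B=(K-1)(1+S(m))$. Put
$n=\lfloor(1-\eps)(\log K)/I\rfloor$ and
\[
\EE=\{N(m)\le n,\ R(m)\le S(m)/(1-\alpha)\}.
\]
Control under $P$ gives $P(\EE)\ge P(N(m)\le n)-\gamma$.

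For each true null $b\le m$, let $Q_b=(1+\delta f_b)P$. Under $Q_b$ the stream is
still independent, and request $b$ is substantial. Let $\EE_b$ be the part of
$\EE$ on which $b$ is rejected. The power guarantee and Lemma~\ref{lem_needle}
give
\[
P(\EE)-o(1)\le\frac1B\sum_bQ_b(\EE)\le\beta+\frac1B\sum_bQ_b(\EE_b)
\le\beta+\frac{K^{1-\eps/2}}{B}\sum_bP(\EE_b)+o(1).
\]
The last sum is at most $S(m)/(1-\alpha)$, so the right side is $\beta+o(1)$.

(b) Fix an integer $q\ge1+4\alpha/(1-\alpha)$. Let a record consist of independent
signs $\zeta_0,\zeta_1,\ldots$, where $\zeta_0$ has mean $\delta$ and the others
have mean zero. Block $b\ge1$ of the stream has $q2^b$ requests. Every $q$'th one
is $\zeta_0$, and the others are $\zeta_b$. Then $K_\infty\le q$.

Let $B$ be the number of complete blocks among the first $m$ requests, so that
$B\ge\log m$ for large $m$. Put $n=\lfloor(1-\eps)(\log B)/I\rfloor$. Let $\EE$ be
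the event that $N(m)\le n$ and that, for every $1\le b\le B$, at most half of the
copies of $\zeta_b$ are rejected.

If $V\le\alpha R$ at the end of block $b$, then
$V\le2^{b+1}\alpha/(1-\alpha)\le(q-1)2^b/2$. Hence
$P(\EE)\ge P(N(m)\le n)-\gamma$. Under $Q_b=(1+\delta\zeta_b)P$ all copies of
$\zeta_b$ are substantial, so Markov's inequality gives $Q_b(\EE)\le2\beta$. By
Lemma~\ref{lem_needle} with $K=B$, we get $P(\EE)\le2\beta+o(1)$.
\end{proof}

\subsection{Practical Considerations}

One concern raised in~\cite{ar} is that a QPD keeps researchers away from the
data. In QPD-SA they may download the public records and explore them freely.
Overfitting can end epochs and so raise the total cost, at worst to a constant per
request, but it cannot break the error guarantee. What must be enforced is that
sealed records stay hidden and come from the same population as the public ones.

The allowance $\eta$ in Theorem~\ref{thm_sqrt}(b) does not grow with the stream,
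but it is large when $\delta$ is small. It can be traded for records. For
sign-valued requests, audit the majority sign of blocks of $b$ records, where
$b\le\delta^{-2}$ is odd. The mean of the majority is an odd function of $\theta$,
with derivative $c_b(1-\theta^2)^{(b-1)/2}$, where $c_b$ is of order $\sqrt b$. So
Theorem~\ref{thm_sqrt} applies to the blocks, with the same $M$ and an effect size
of order $\varrho=\delta\sqrt b$. The audit then uses $O(\varrho/\delta^2)$
records, and $\eta$ is polynomial in $1/\varrho$ whatever the value of $\delta$.

We have not tuned the constants or run simulations, and we have treated a single
effect size. Several effect sizes can be served by separate copies of the
database. The inequalities $V\le\alpha R$ then add up, as do the failure
probabilities.

\section{Conclusions}

Aharoni and Rosset proposed that false discovery in a public database can be
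controlled at almost no cost. We have shown that this is so without their
independence assumption, once $mFDR$ is replaced by a uniform bound on the false
discovery proportion. A single database is valid against all users, stops growing
on stationary ergodic streams with real effects, and has the optimal leading cost
on independent streams. We have also shown that the hidden sample needed to
certify infinitely many discoveries is only the square root of the sample needed
to test one.

Two quantitative gaps remain. The allowance $\eta$ that suffices in
Theorem~\ref{thm_sqrt} has a higher power of $1/\delta$ than
Theorem~\ref{thm_sqrt_opt} requires. Also, the bound for stationary streams and the
$\log\log m$ term are given only up to constant factors.

\section{Appendix}

\subsection{Technical Results for the Square-Root Audit}

\begin{lemma}
There is a polynomial $p$ of even degree satisfying~\eqref{eq_poly}. Moreover,
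there is a constant $A$ with $|p^{(d)}(u)|\le A(1+p(u))$ for all real $u$ and all
$d\ge1$.
\label{lem_poly}
\end{lemma}
\begin{proof}
Let $w(u)=\min(1,\max(0,1-u))$. By the Weierstrass theorem there is a polynomial
$p_0$ with $w\le p_0\le w+\eps/2$ on $[-2M,2M]$. For a large even $k$ we have
$(\eps/2)(u/M)^k\ge1+|p_0(u)|$ whenever $|u|\ge2M$. Then
$p(u)=p_0(u)+(\eps/2)(u/M)^k$ satisfies~\eqref{eq_poly}. Each ratio
$p^{(d)}/(1+p)$ is continuous and tends to zero at infinity, so it is bounded.
\end{proof}

The next proof passes from analyticity in each variable separately to a bound on a
mixed derivative. That step goes back to Bernstein~\cite{bernstein}.

\begin{lemma}
Let $X_{t,a}$, for $1\le t\le k$ and $1\le a\le s$, be independent with law $P$.
Fix a measurable set $\mathcal B\subseteq\XX^k$, and let $\EE$ be the event that no
transversal $(X_{1,a_1},\ldots,X_{k,a_k})$ lies in $\mathcal B$. Let $h$ satisfy
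$|h|\le2$ and $\int h\,dP=0$. Then for every $D\subseteq\{1,\ldots,k\}$ of size
$d\ge1$,
\[
\Big|E\Big[1_\EE\prod_{t\in D}h(X_{t,1})\Big]\Big|\le\Big(\frac{8d^2}{s}\Big)^d .
\]
\label{lem_key}
\end{lemma}
\begin{proof}
We may take $D=\{1,\ldots,d\}$. Define a polynomial on $\mathbb C^d$ by
\[
G(z)=E\Big[1_\EE\prod_{t=1}^d\prod_{a=1}^s\Big(1+\frac{z_t}{4}h(X_{t,a})\Big)\Big].
\]
The event $\EE$ is invariant under permutations within each group, so
\begin{equation}
\partial_1\cdots\partial_dG(0)=(s/4)^d\,E\Big[1_\EE\prod_{t=1}^dh(X_{t,1})\Big].
\label{eq_deriv}
\end{equation}

We first show that $|G(z)|\le1$ if one coordinate $z_t$ is complex with
$|z_t|\le2$ and the others lie in $[-1,1]$. Condition on all groups except group
$t$. Then $\EE$ says that every record of group $t$ avoids a set $L\subseteq\XX$
determined by the other groups. The conditional expectation of $1_\EE$ times the
factors of group $t$ is
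\[
\Big(\int_{L^c}\Big(1+\frac{z_t}4h\Big)dP\Big)^s
=\Big(1-P(L)-\frac{z_t}4\int_Lh\,dP\Big)^s .
\]
This has modulus at most one, because $|\frac{z_t}{4}\int_Lh\,dP|\le P(L)$. The
product of the remaining factors is nonnegative and has mean one. So
$|G(z)|\le1$.

Now write the trigonometric polynomial $G(\sin\omega_1,\ldots,\sin\omega_d)$ as
$\sum_{\nu\in\mathbb Z^d}c_\nu e^{\mathrm i\nu\cdot\omega}$. In the integral
defining $c_\nu$, replace $\omega_t$ by $\omega_t-\mathrm i\,\mathrm{sign}(\nu_t)$.
Periodicity and analyticity leave the integral unchanged. For real $\omega$ we have
$|\sin(\omega\pm\mathrm i)|\le\cosh1<2$, so the previous paragraph gives
$|c_\nu|\le e^{-|\nu_t|}$. This holds for every $t$, and hence
$|c_\nu|\le\prod_te^{-|\nu_t|/d}$.

Differentiating once in each $\omega_t$ at zero, we obtain
\[
|\partial_1\cdots\partial_dG(0)|
\le\Big(\sum_{n\in\mathbb Z}|n|e^{-|n|/d}\Big)^d
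=\Big(\frac1{2\sinh^2(1/(2d))}\Big)^d\le(2d^2)^d .
\]
Together with~\eqref{eq_deriv}, this proves the lemma.
\end{proof}

\subsection{Technical Results for the QPD}

Here $c$ and $C$ denote positive constants that depend only on the parameters of
QPD-SA. The value of $C$ may change from line to line. Since $n_r$ grows
geometrically, $\log(1/a_r)=o(n_r)$ and $\sum_{t\le r}\ell_t\le Cn_r$.

We use the maximal ergodic inequality (see~\cite{durrett}). For any stationary
sequence of nonnegative variables $Y_i$ and any $\lambda>0$,
\begin{equation}
\Pr\Big(\sum_{l\le i}Y_l>\lambda i\ \text{for some }i\Big)\le E\,Y_1/\lambda .
\label{eq_ergodic}
\end{equation}

\begin{lemma}
Let $Y_1,Y_2,\ldots$ be indicators with $E\,Y_i\le u$. Then
\[
\Pr\Big(\sum_{l\le i}Y_l>\lambda i\ \text{for some }i\le m\Big)\le\Gamma u/\lambda ,
\]
where $\Gamma=2\log_2(2m)$. If the $Y_i$ are independent, we may take $\Gamma=1$
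and $m=\infty$.
\label{lem_max}
\end{lemma}
\begin{proof}
If the event occurs with $2^b\le i<2^{b+1}$, then
$\sum_{l<2^{b+1}}Y_l>\lambda2^b$. This has probability at most $2u/\lambda$, and
there are at most $\log_2(2m)$ values of $b$. Independent indicators can be
dominated by independent indicators of mean $\min(u,1)$, to
which~\eqref{eq_ergodic} applies.
\end{proof}

\begin{lemma}
Let $y\ge n_0$. If $n_r\le y$ for every epoch $r$ that ends at a request $j\le m$,
then $N(m)\le(1+\kappa)^5y+C$.
\label{lem_size}
\end{lemma}
\begin{proof}
Let request $m$ be decided in epoch $r$, and put $x=n_0(1+\kappa)^{r+1}$. Since
$n_{r-1}\le y$, we have $x\le(1+\kappa)^2y$. Also
\[
N(m)\le n_{r+1}+2\sum_{t\le r+1}s_t\le(1+2\kappa(1+\kappa))x+4r+5
\le(1+3\kappa)x+C ,
\]
and $1+3\kappa\le(1+\kappa)^3$.
\end{proof}

The next lemma is deterministic. It says that if the later epochs miss few effects,
then the discoveries keep pace with the requests.

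\begin{lemma}
Fix $m$ and $r_0\ge1$. Suppose that for all $r\ge r_0$ and $j\le m$, the free phase
of epoch $r$ accepts at most $a_r(1+S(j))/2$ substantial requests among the first
$j$. Then every request $j\le m$ that arrives in the free phase of an epoch
$r\ge r_0$ satisfies
\begin{equation}
j\le CK_m\,n_rT_{r_0}\,(1+R(j-1)).
\label{eq_credit}
\end{equation}
If this request ends the epoch by step 1, then
\begin{equation}
(1-2\kappa)Jn_r\le\log K_m+Jn_{r_0}+C.
\label{eq_step1}
\end{equation}
\label{lem_credit}
\end{lemma}
\begin{proof}
Write $R=R(j-1)$, and classify the substantial requests before $j$. At most $R$
were rejected, and at most $Cn_r$ fell in opening phases. At most $(1+S(j))/2$ were
accepted in free phases of epochs $r_0,r_0+1,\ldots$. The rest were accepted in
free phases of earlier epochs. Each of those got past step 1, so its index is at
most $T_{r_0}(1+R)$. Therefore
\[
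1+S(j)\le2+R+Cn_r+\tfrac12(1+S(j))+T_{r_0}(1+R).
\]
Since $j\le K_m(1+S(j))$, inequality~\eqref{eq_credit} follows.

If step 1 ends the epoch, then~\eqref{eq_credit} gives $T_r<CK_mn_rT_{r_0}$. Take
logarithms and use $\log n_r\le\kappa Jn_r+C$.
\end{proof}

\begin{lemma}
Consider a stationary stream, with or without the second alarm. There is a random
variable $Z$ with $\Pr(Z>z)\le Ce^{-z/C}$ such that, for all $m$, every epoch $r$
that ends at a request $j\le m$ has $n_r\le C\log K_m+Z$.
\label{lem_stationary}
\end{lemma}
\begin{proof}
For all $r$ and $j$, let $Y_{r,j}$ indicate that the mean of $f_j$ over the public
sample or the audit sample of epoch $r$ differs from $\theta_j$ by at least
$\kappa\delta/3$. In the free phase of epoch $r$, we have $Y_{r,j}=1$ for every
accepted substantial request, every marked claim and every flagged request.

For each $r$ the sequence $(Y_{r,j})_j$ is stationary. By~\eqref{eq_hoeffding},
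its mean is at most $4e^{-2cn_r}$, where $c=\kappa^4\delta^2/36$. Call $r$
\emph{bad} if $\sum_{l\le j}Y_{r,l}>je^{-cn_r}$ for some $j$.
By~\eqref{eq_ergodic}, this has probability at most $4e^{-cn_r}$. Let $r_1$ be the
least index from which on no $r$ is bad. A union bound gives
$\Pr(n_{r_1}>z)\le Ce^{-z/C}$.

Given $m$, let $r_0\ge r_1$ be the least index such that $K_me^{-cn_r}\le a_r/2$
for all $r\ge r_0$. Then $n_{r_0}\le n_{r_1}+C(1+\log K_m)$. For $r\ge r_0$ and
$j\le m$,
\[
\sum_{l\le j}Y_{r,l}\le K_m(1+S(j))e^{-cn_r}\le a_r(1+S(j))/2 ,
\]
so Lemma~\ref{lem_credit} applies.

Suppose epoch $r\ge r_0$ ends at $j\le m$. If it ends by step 1,
then~\eqref{eq_step1} holds. If it ends by either alarm, then the number of marks
or of flags is a positive integer exceeding $a_rR(j-1)/2$. That number is
therefore at least $a_r(1+R(j-1))/4$, and it is at most $je^{-cn_r}$.
By~\eqref{eq_credit}, $e^{cn_r}\le CK_mn_rT_{r_0}/a_r$.

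In every case $n_r\le C(1+\log K_m+n_{r_0})$, and this also holds for $r<r_0$.
Take $Z=C(1+n_{r_1})$.
\end{proof}

\begin{lemma}
Consider a fixed stream and a given $m$, and put $\Gamma=2\log_2(2m)$. There is a
random variable $Z$ with $\Pr(Z>z)\le Ce^{-z/C}$ such that every epoch $r$ that
ends at a request $j\le m$ has
\[
n_r\le\frac{\log K_m}{(1-2\kappa)J}+C\log\Gamma+Z .
\]
On an independent stream this holds with $\Gamma=1$ and a single $Z$ for all $m$.
\label{lem_fixed}
\end{lemma}
\begin{proof}
Restrict attention to the first $m$ requests, or to the whole stream in the
independent case. Public means below are taken over the first $n_r$ public
records. Call $r$ \emph{bad} if one of the following holds for some $i$.
\begin{enumerate}
\item[(i)] More than $a_ri/(4T_r)$ of the first $i$ requests have effect below
$2\kappa\delta$ and public mean at least $(1-\kappa)\delta$.
\item[(ii)] More than $a_ri/2$ of the first $i$ substantial requests have public
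mean below $(1-\kappa)\delta$.
\item[(iii)] More than $a_ri/4$ of the first $i$ claims of epoch $r$ have effect at
least $2\kappa\delta$ and are marked.
\end{enumerate}
By~\eqref{eq_hoeffding} and Lemma~\ref{lem_max}, these events have probabilities at
most
\[
\frac{4\Gamma}{a_r}e^{-\kappa Jn_r},\qquad
\frac{2\Gamma}{a_r}e^{-n_r\kappa^2\delta^2/2},\qquad
\frac{4\Gamma}{a_r}e^{-s_r\kappa^2\delta^2/2}.
\]
For (iii), we disable the alarm of epoch $r$ and condition on everything except its
audit sample. The claims are then a deterministic subsequence of the stream.

So $r$ is bad with probability at most $C\Gamma e^{-cn_r}$. Let $r_0$ be the least
index from which on no $r$ is bad. Then $n_{r_0}\le C\log\Gamma+Z'$, where
$\Pr(Z'>z)\le Ce^{-z/C}$.

No epoch $r\ge r_0$ raises the alarm. Indeed, let request $j$ be its $i$'th claim.
Then $i\le1+R(j-1)$, and $j\le T_r(1+R(j-1))$ by step 1. Since (i) and (iii) fail,
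the number of marks is at most
\[
\frac{a_rj}{4T_r}+\frac{a_ri}4\le\frac{a_r(1+R(j-1))}2 .
\]
Such an epoch can therefore end only by step 1. Since (ii) fails,
Lemma~\ref{lem_credit} applies, and~\eqref{eq_step1} gives the stated bound. Epochs
$r<r_0$ have $n_r\le n_{r_0}$.
\end{proof}

The last lemma is the standard truncated likelihood ratio argument for detecting a
single shifted coordinate; see~\cite{is}.

\begin{lemma}
Fix $\delta,\eps\in(0,1)$. Let $\zeta_1,\ldots,\zeta_B$ be independent signs with
mean zero under $P$, and put $Q_b=(1+\delta\zeta_b)P$. Suppose $B\ge K/2$ and
$n\le(1-\eps)(\log K)/I$. Then, uniformly over events $\EE$ determined by $n$
records and independent randomization, as $K\to\infty$,
\[
Q_b(\EE)\le K^{1-\eps/2}P(\EE)+o(1)
\qquad\text{and}\qquad
\frac1B\sum_bQ_b(\EE)\ge P(\EE)-o(1).
\]
\label{lem_needle}
\end{lemma}
\begin{proof}
The likelihood ratio is $\Lambda_b=\prod_{i\le n}(1+\delta\zeta_b(X_i))$. Under
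$Q_b$, its logarithm has mean $nI$ and variance $O(n)$. By Chebyshev's inequality,
$\rho=Q_b(\Lambda_b>K^{1-\eps/2})=O(1/\log K)$. This proves the first bound.

Under $P$, the variables $\Lambda_b1\{\Lambda_b\le K^{1-\eps/2}\}$ are independent,
with mean $1-\rho$ and second moment at most $K^{1-\eps/2}$. Their average
$\bar\Lambda$ therefore satisfies $E_P|\bar\Lambda-1|\le\rho+\sqrt2K^{-\eps/4}$.
The second bound follows from $B^{-1}\sum_bQ_b(\EE)\ge E_P[\bar\Lambda1_\EE]$.
\end{proof}

\end{document}
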